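# Nonsense Spans Every Prompt of a Slowly Forgetting Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Liu and Shetty observed that a language model's logits on a real prompt can be approximated by a linear combination of its logits on nonsense prompts. Low rank alone cannot guarantee this, since a low-rank model can hide a password. We show that approximate low rank together with *slow forgetting* does guarantee it. We represent a model by a time-invariant linear recurrence on a Hilbert space. We prove that the state of **every** prompt of length $m$ is dominated by the covariance of random strings of length $O(m^2D/p)$, up to a factor $O(D)$ and an additive term measuring growth and forgetting. Here $D$ is the effective dimension of that covariance and $p$ is the smallest token probability. The inequality extends to Markov text.

We then prove three further results.

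1. Suppose that transitions have bounded growth, that a random suffix of length $n$ shrinks states by a factor $O(n^\beta)$ at most, and that the singular values on nonsense decay like $i^{-\alpha}$. If $\alpha>1/2+\beta$, polynomially many nonsense histories approximately span all prompts of a given length. At $\alpha=1/2+\beta$, exponentially many can be needed.
2. Suppose that the dimension and the distortion of the transitions are polynomial, or that the distortion is bounded and $\alpha>1$. Then the logits on every prompt can be approximated in polynomial time from nonadaptive nonsense queries, even if a small inverse-polynomial fraction of strings is corrupted.
3. For orthogonal transitions in dimension $d$ and $m\gtrsim\log^2 d$, the length $m^2d/p$ is optimal up to logarithmic factors.

We have not tested these hypotheses on deployed models.

## 1 Introduction

A language model can be examined on only a vanishing fraction of its inputs. Its safety, however, depends on particular inputs, such as a harmful request or a backdoor trigger, that random testing will never produce. When does behavior on random inputs determine behavior on all inputs?

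Golowich, Liu and Shetty (2025a), henceforth GLS, found evidence that it does so more often than one would expect. They studied the *extended logit matrix*, whose rows are histories and whose columns are futures, and found that its singular values follow a power law with exponent a little above $1/2$. Linear relations between rows largely persisted when the futures were replaced by shuffled tokens. Their procedure LINGEN could also continue a real prompt by combining the model's logits on shuffled histories. They asked why nonsense carries this information, how long it needs to be, and whether it can be used to evade input filters.

Their theory leaves these questions open. Their analysis of LINGEN *assumes* that the logit covariance on nonsense dominates the covariance on real text. Their learning theorem, and its extension to approximate rank (Golowich, Liu and Shetty, 2025b), concern typical samples from the model. Some further hypothesis is needed to reach all prompts: a combination lock (Moore, 1956) has rank $O(m)$ and changes its output only after a secret string of length $m$.

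### 1.1 Coverage Arises from Slow Forgetting

A combination lock erases its progress whenever it reads a wrong token. We show that hiding a prompt from nonsense has a cost of this kind in general. The model must forget quickly, amplify some states greatly, or spread nonsense over many dimensions.

> **If a model has bounded growth, forgets slowly, and is approximately low rank on long nonsense, then nonsense approximately spans every short prompt.**

Importance weighting compares a prompt with nonsense at a cost exponential in the prompt's length. Our comparison has polynomial cost, although the prompt itself essentially never appears in the sample. It needs only that the prompt's individual tokens are not too rare.

### 1.2 Our Contributions

**A coverage inequality.** Theorem 3.1 bounds the state of any prompt by the covariance of nonsense, with explicit dependence on growth and forgetting. It holds in infinite dimension, and the nonsense may come from any irreducible finite-state source of the kind defined in Section 2. For orthogonal transitions in dimension $d$ and independent tokens, it turns a root-mean-square error $\varepsilon$ on long nonsense into an error $O(\varepsilon\sqrt{d\log(2/\varepsilon)})$ on every short prompt.

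**A sharp threshold for generation.** GLS point out that spectral exponent $\alpha>1/2$ gives low-rank approximation on average. Under bounded growth and forgetting exponent $\beta$, we show that $\alpha>1/2+\beta$ gives low-rank approximation of every prompt, in a subspace computed from nonsense alone (Theorem 3.3). Consequently, suitable coefficients for LINGEN exist for every prompt. The threshold is exact for every $\beta\ge0$.

**Extraction through a filter.** For models of polynomial dimension and distortion, we give a polynomial-time algorithm that recovers the logits on every short prompt from noisy answers on nonsense (Theorem 3.5). It also handles infinite rank when the distortion is bounded and $\alpha>1$. Compared with the two earlier learning theorems, it needs additional hypotheses, namely time invariance and controlled distortion. In return, its guarantee covers all prompts, and its queries depend on neither the prompt nor the model.

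**The necessary length.** For orthogonal transitions and uniform tokens, we determine the required length of nonsense up to logarithmic factors, simultaneously in the prompt length, the dimension and the vocabulary size (Theorem 3.6).

### 1.3 Related Work

**Learning linear sequence models.** Our finite-dimensional models are essentially the input switched affine networks (ISANs) of Foerster et al. (2017), and their logits are computed by weighted automata. Exact learning of general weighted automata uses equivalence queries (Beimel et al., 2000). Spectral methods start from a sufficiently rich set of prefixes and suffixes (Balle et al., 2014). Our algorithm adapts an idea of Golowich, Liu and Shetty (2025b): choose the coefficients for all positions together by convex programming. Their futures are collected adaptively. Our new ingredient is the proof that random histories and futures serve every prompt.

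**Random walks.** Random walks cover regular graphs in polynomial time (Aleliunas et al., 1979), and permutation automata can be learned by experiment (Rivest and Schapire, 1994). These are the closest combinatorial precedents for our results. For linear groups, work on escape from subvarieties (Eskin et al., 2005; Becker and Breuillard, 2025) shows that products leave algebraic sets. We need to know how far they move from a subspace, with polynomial dependence on the dimension.

Our proof borrows the log-determinant potential of linear bandits (Abbasi-Yadkori et al., 2011). It also borrows the principle that a slowly increasing entropy forces approximate invariance (Benjamini et al., 2015). Kleiner (2010) uses Gram determinants in a related way to select a good scale.

**Backdoors.** Goldwasser et al. (2025) remove backdoors by random self-reduction, for Fourier-heavy, linear and polynomial functions. Theorem 3.5 is a random self-reduction for a class of recurrent models. Bogdanov et al. (2026) construct undetectable backdoors in deep networks, a setting that our hypotheses do not address.

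## 2 Setup and Notation

Let $\Sigma$ be the token set and let $\circ$ denote concatenation. As in GLS, $L_M[\cdot\mid h]\in\mathbb R^\Sigma$ is the vector of mean-centered next-token logits of a model $M$. We write $xx^*$ for the operator $u\mapsto\langle x,u\rangle x$ and $\preceq$ for the positive semidefinite order. Logarithms are natural.

**Definition 2.1 (Realization).** A *realization* of $M$ consists of a real Hilbert space $X$, a vector $x_0\in X$, and bounded linear maps $A_z:X\to X$ and $B_z:X\to\mathbb R^\Sigma$ for $z\in\Sigma$, such that
$$L_M[\cdot\mid h\circ z]=B_zx_h\qquad\text{for all }h,z.$$
Here $x_h=A_hx_0$ and $A_{z_1\cdots z_t}=A_{z_t}\cdots A_{z_1}$.

An ISAN is the case $X=\mathbb R^d$ and $B_z=BA_z$. Every model with bounded logits also has a *row realization*, which makes no reference to its architecture. Fix a full-support distribution $\omega$ on pairs $(f,y)$, with $f$ a nonempty string and $y\in\Sigma$, such that $\omega(z\circ f,y)/\omega(f,y)$ is bounded away from zero. Let $x_h\in L^2(\omega)$ be the row $x_h(f,y)=L_M[y\mid h\circ f]$, and let $X$ be the closed span of the rows. Set $(A_zx)(f,y)=x(z\circ f,y)$ and $B_zx=x(z,\cdot)$.

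**Definition 2.2 (Nonsense).** A *source* has a finite state set $S$, a start state $s_0$, an update rule $(s,z)\mapsto s\cdot z$, and positive token probabilities $\pi(z\mid s)$. We require the induced chain on $S$ to be irreducible, with stationary distribution $q$. Put
$$q(s,z)=q(s)\pi(z\mid s),\qquad p=\min_{s,z}q(s,z),\qquad q_*=\min_s q(s).$$
To sample from $\nu_n^s$, choose a length uniformly from $\{0,\dots,n-1\}$ and generate that many tokens starting at $s$. Write $\nu_n=\nu_n^{s_0}$, and write $\pi(h)$ for the probability that the source, started at $s_0$, begins with $h$.

The main example is $|S|=1$. Then tokens are independent, $q_*=1$, and $p$ is the smallest token probability. For a smoothed $k$-gram source, $p$ is the smallest $k$-gram frequency. In all cases $|S||\Sigma|\le1/p$.

**Definition 2.3 (Effective Dimension).** Let
$$\rho_n=\mathbb E_{h\sim\nu_n}[x_hx_h^*],\qquad \rho_{n,s}=\mathbb E_{h\sim\nu_n}[\mathbf 1\{s_0\cdot h=s\}\,x_hx_h^*],\qquad D_n(\lambda)=\log\det(I+\rho_n/\lambda).$$
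Let $\sigma_{n,1}^2\ge\sigma_{n,2}^2\ge\cdots$ be the eigenvalues of $\rho_n$.

In the row realization, the $\sigma_{n,i}$ are the singular values of the logit matrix with rows weighted by $\nu_n$ and columns weighted by $\omega$. In other realizations they describe the hidden states.

**Definition 2.4 (Growth and Forgetting).** The *growth* is $K_m=\max_{|w|\le m}\|A_w\|$. The *forgetting factor* $R_n$ is the least $R\in[1,\infty]$ with the following property. For each $s\in S$ and $\ell<n$, a random length-$\ell$ string $g$ generated from $s$ satisfies, with probability at least $1/2$,
$$\|x\|\le R\|A_gx\|\quad\text{for all }x\in X.$$
The realization has *distortion $K$ up to length $n$* if $K^{-1}\|x\|\le\|A_gx\|\le K\|x\|$ for all $x$ and all $|g|\le n$.

Distortion $K$ up to length $n$ implies $K_n,R_n\le K$. Orthogonal transitions have distortion $1$. Affine updates $x\mapsto U_zx+b_z$ with $U_z$ orthogonal have distortion at most $1+n\max_z\|b_z\|$ in homogeneous coordinates. They include the state update of an undamped linear attention layer (Katharopoulos et al., 2020).

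## 3 Theoretical Results

All proofs appear in Appendix A.

### 3.1 A Coverage Inequality

**Theorem 3.1 (Nonsense Covers Every Prompt).** *Fix a realization, a source, $\lambda>0$ and integers $n\ge2m\ge2$ with $R_n<\infty$. Let $D\ge D_n(\lambda)$. For every $w$ with $|w|\le m$, writing $s=s_0\cdot w$,*
$$x_wx_w^*\preceq 8D\exp\!\Big(4m\sqrt{\tfrac{D}{np}}\Big)\Big(\frac{\rho_{n,s}}{q(s)}+\lambda K_m^2R_n^2\,I\Big).$$
*In particular, the prefactor is at most $22D$ when $n\ge16m^2D/p$. One may replace $p$ by the smallest $q(s',z)$ among the transitions used by $w$.*

The idea is to follow the accumulated covariance $P$ of nonsense as its length grows. One more random token replaces $P$ by an average of the operators $A_zPA_z^*$. Since $\log\det$ is strictly concave, any disagreement among these operators raises the log-determinant, and the total rise is at most $D$. There must therefore be $m$ consecutive steps at which *each* token nearly preserves the covariance. Any prompt can be carried through those steps at small cost.

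The theorem holds for every initial vector and start state, which gives the following consequence.

**Corollary 3.2 (Average Case to Worst Case).** *Let $X=\mathbb R^d$ have distortion $K$ up to length $n$. Let $0<\varepsilon\le1$ and $D=d\log(1+K^6/\varepsilon^2)$, and suppose $n\ge16m^2D/p$. For all $u,v$ of norm at most $1$,*
$$\mathbb E_{g\sim\nu_n}\langle u,A_gv\rangle^2\le\varepsilon^2\quad\Longrightarrow\quad\max_{|w|\le m}|\langle u,A_wv\rangle|\le7\varepsilon\sqrt{D/q_*}.$$

Take $v$ to be a linear combination of history states and $u$ a row of some $B_z$. The corollary says that a linear relation which holds on long nonsense futures holds on every short future. This is the type of transfer that GLS observe in their Section 3.2 and assume in their Appendix C.4. Applied to the direct sum of two such models, it says that neither can have a backdoor relative to the other if they agree closely on long nonsense.

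### 3.2 Generation in the Power-Law Regime

Call a realization *$(\alpha,\beta,C)$-regular* if $\|x_0\|\le1$, all rows of the $B_z$ have norm at most $C$, and for all $n,i\ge1$,
$$K_n\le C,\qquad R_n\le Cn^\beta,\qquad\sigma_{n,i}\le Ci^{-\alpha}.$$

**Theorem 3.3 (Threshold at $\alpha=1/2+\beta$).** *Let $\beta\ge0$.*

*(a) Suppose that the realization is $(\alpha,\beta,C)$-regular with $\alpha>1/2+\beta$, and let $m,r\ge1$ be integers. For a suitable $n=O(m^2r/p)$, draw $N=\lceil10r^{4\alpha}\rceil$ independent histories from $\nu_n$. Let $V_r$ be the top-$r$ principal subspace of their states. With probability at least $0.9$,*
$$\max_{|w|\le m}\operatorname{dist}(x_w,V_r)=O\big(q_*^{-1/2}(m^2/p)^\beta\,r^{1/2+\beta-\alpha}\big).$$
*The implied constants depend only on $\alpha,\beta,C$.*

*(b) Take the uniform binary source. There is a constant $C=C(\beta)$ such that, for every $m\ge1$, some $(1/2+\beta,\beta,C)$-regular realization has a string $w$ of length $m$ with the following properties. Its state $x_w$ is a unit vector orthogonal to every other $x_h$. The logits after $w\circ z$ are $(1,-1)$ for both tokens $z$, and the logits after every other string are zero.*

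In (b), $N$ nonsense histories of any length miss this direction with probability at least $1-N2^{-m}$. In (a), with independent tokens and $\beta=0$, the error is $O(r^{1/2-\alpha})$. When $\sigma_{n,i}\asymp i^{-\alpha}$, this is the order of the best rank-$r$ error on *average nonsense*, and it now holds for *each prompt*.

Given histories $h_i$ and coefficients $c_i$, LINGEN extends the current output $f$ with a token drawn from $\operatorname{softmax}(\sum_ic_iL_M[\cdot\mid h_i\circ f])$.

**Corollary 3.4 (LINGEN for Every Prompt).** *Under the hypotheses of Theorem 3.3(a), let $0<\delta\le1$. There are $n,N=\operatorname{poly}(m,1/p,1/\delta)$ such that the following holds with probability at least $0.9$ over $h_1,\dots,h_N\sim\nu_n$. For every prompt $w\circ z$ with $|w|\le m$, there are coefficients for which LINGEN on the histories $h_i\circ z$ generates $\ell$ tokens within KL divergence $\ell\delta^2$ of the true continuation, for every $\ell$.*

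These coefficients come from projecting $x_w$. In the row realization, this amounts to regression against the target's row, as in GLS. The next result avoids querying the target altogether.

### 3.3 Provable Extraction from Nonsense

The learner has an oracle $\widehat L$ that approximates $L_M$ on average over nonsense. On any particular prompt its answer may be arbitrary.

**Theorem 3.5 (Extraction on Every Prompt).** *Suppose that $M$ has a realization with $\|x_0\|\le1$, readout rows of norm at most $1$, and distortion $K$ up to length $n$. Suppose that $m\ge1$, $0<\lambda\le1$ and $D\ge1$ satisfy*
$$D_{2n+1}(\lambda)\le D,\qquad n\ge480m^2D/p,$$
*and that*
$$\mathbb E_{g\sim\nu_{2n+1}}\big\|\widehat L[\cdot\mid g]-L_M[\cdot\mid g]\big\|_\infty^2\le\varepsilon^2.$$
*Given the source and $m,n,K,D,\lambda$, Algorithm 1 makes $\operatorname{poly}(K,1/\lambda,1/p)$ nonadaptive queries. Each query has density at most $3/p^2$ relative to $\nu_{2n+1}$. With probability at least $0.9$, the algorithm can then compute $L_M[\cdot\mid w\circ z]$ for all $|w|\le m$ and $z\in\Sigma$, with $\ell_\infty$ error*
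$$O\Big(\frac{mD}{p\,q_*}\big(\varepsilon+K^4\sqrt\lambda\big)\Big).$$
*Each evaluation takes time $\operatorname{poly}(n,K,1/\lambda,1/p)$ and uses no further queries.*

**Finite dimension.** For $X=\mathbb R^d$ and $0<\varepsilon\le1$, take $\lambda=\varepsilon^2/K^8$ and $D=O(d\log(2K/\varepsilon))$. The error is $O(md\,\varepsilon\log(2K/\varepsilon)/(pq_*))$. The condition on $n$ involves only $\log K$. It can therefore be met with polynomial $n$ whenever the distortion grows polynomially with length.

**Infinite rank.** If $K=O(1)$ and $\sigma_{n,i}=O(i^{-\alpha})$ uniformly in $n$, with $\alpha>1$, take $\lambda=r^{-2\alpha}$ and $D=O(r)$. The error is $O(m(r\varepsilon+r^{1-\alpha})/(pq_*))$.

**Filters.** Suppose that a stateless filter refuses or alters the answers on a set of $\nu_{2n+1}$-measure $\eta$. True logits at these lengths lie in $[-K^2,K^2]$. After clipping answers to that interval and replacing refusals by zero, we may take $\varepsilon=2K^2\sqrt\eta$. In either regime above, a filter can thus protect a prompt only by interfering with at least an inverse-polynomial fraction of the source's text. The attacker may choose any source for which the hypotheses hold.

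### 3.4 How Long Must the Nonsense Be?

**Theorem 3.6 (Lower Bounds on Length and Memory).** *Take independent uniform tokens, so that $p=1/|\Sigma|\le1/2$. Let $J,n\ge1$ and $m\ge128J^2$ be integers. In each case below there are unit vectors $u,v$ and a string $w$ of length $m$ such that $F(g)=\langle u,A_gv\rangle$ has the stated properties.*

*(a) There are orthogonal matrices $A_z$ of dimension at most $8J^2+4096J^3np/m^2$ for which $F(w)=1$, while $\mathbb E F(g)^2\le3e^{-J}$ for random $g$ of any length below $n$.*

*(b) There are matrices $A_z$ of dimension at most $4J$, each equal to $1-128J^2p/m^2$ times an orthogonal matrix, for which $F(w)\ge1/2$, while $\mathbb EF(g)^2\le3e^{-J}$ for random $g$ of every length.*

Take $J=\lceil3\log d\rceil$ with $d$ large, and $\varepsilon^2=3e^{-J}$. By (a), the conclusion of Corollary 3.2 requires $n=\Omega(m^2d/(p\log^3d))$. The corollary shows that $n=O(m^2d\log d/p)$ suffices.

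Part (b) shows that invertible transitions are not enough. Even a slight uniform decay can hide a prompt from nonsense of every length.

The factor $\sqrt d$ in Corollary 3.2 is also necessary when $m\ge d$. Let one token advance a counter modulo $d$, and let $F$ indicate the counter value that is least likely under $\nu_n$. Then $\mathbb EF^2\le1/d$, while $F(w)=1$ for some $|w|<d$.

## 4 Conclusions

For linear realizations with controlled growth and forgetting, approximate low rank on nonsense is a worst-case property: it extends to every short prompt. The lower bounds show that some models can hide prompts through exponential forgetting or behind a limit on context length.

Our nonsense is much longer than that used in the experiments of GLS, and their exponents were measured on natural histories. The theorems therefore identify a mechanism but do not certify those experiments. Several questions remain.

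- How do $K_n$, $R_n$ and $\sigma_{n,i}$ behave in the row realization of a trained transformer?
- Can the forgetting condition, which concerns all directions at once, be relaxed to accommodate models with both short and long memory?
- Under bounded distortion, is polynomial-time extraction from nonsense alone possible for $1/2<\alpha\le1$?

## A Deferred Proofs

### A.1 The Coverage Inequality

Put $\theta=n\lambda$, $R=R_n$ and $\varphi(P)=\log\det(I+P/\theta)$. We apply $\varphi$ only to positive operators of finite rank, so all determinants and traces below can be computed in a finite-dimensional subspace.

For $0\le t\le n$, define
$$P_{t,s}=\frac1{q(s)}\sum_{|h|<t,\ s_0\cdot h=s}\pi(h)\,x_hx_h^*.$$
These operators increase with $t$, from $P_{0,s}=0$ to $P_{n,s}=n\rho_{n,s}/q(s)$. Separating the last token of $h$ gives
$$q(s')P_{t+1,s'}=\mathbf 1\{s'=s_0\}\,x_0x_0^*+\sum_{s\cdot z=s'}q(s,z)\,A_zP_{t,s}A_z^*.\tag{1}$$
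By stationarity, $\sum_{s\cdot z=s'}q(s,z)=q(s')$.

**Lemma A.1 (Almost Invariant Covariances).** *There are $\gamma_0,\dots,\gamma_{n-1}\ge0$ with sum at most $2D$ such that, for all $t<n$, $s\in S$ and $z\in\Sigma$,*
$$x_0x_0^*\preceq\gamma_t\,(P_{t+1,s_0}+\theta R^2I),\tag{2}$$
$$A_zP_{t,s}A_z^*\preceq e^{\eta}P_{t+1,s\cdot z}+(e^{\eta}-1)\theta R^2I,\qquad\text{where }\eta=\sqrt{2\gamma_t/q(s,z)}.\tag{3}$$

*Proof.* We measure each covariance after passing it through a random suffix that brings the total time to $n$. Let $\mathbb E_{g\sim(s,\ell)}$ denote expectation over a length-$\ell$ string generated from $s$, and set
$$G_t=\sum_sq(s)\,\mathbb E_{g\sim(s,n-t)}\,\varphi(A_gP_{t,s}A_g^*).$$
Then $G_0=0$. By concavity of $\log\det$,
$$G_n=\sum_sq(s)\varphi(P_{n,s})\le\varphi(n\rho_n)\le D.$$
Separating the first token of the suffix in $G_t$ gives
$$G_{t+1}-G_t=\sum_{s'}\mathbb E_{g\sim(s',n-t-1)}\,\Gamma_t(s',g),$$
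where
$$\Gamma_t(s',g)=q(s')\,\varphi(A_gP_{t+1,s'}A_g^*)-\sum_{s\cdot z=s'}q(s,z)\,\varphi(A_gA_zP_{t,s}A_z^*A_g^*).$$

Fix $t,s',g$. Let $Q=\theta I+A_gP_{t+1,s'}A_g^*$, and define
$$a=\mathbf 1\{s'=s_0\}\,Q^{-1/2}A_gx_0,\qquad Y_{s,z}=Q^{-1/2}\big(\theta I+A_gA_zP_{t,s}A_z^*A_g^*\big)Q^{-1/2}.$$
Equation (1) says that $\sum_{s\cdot z=s'}q(s,z)(Y_{s,z}-I)=-aa^*$. Hence
$$\Gamma_t(s',g)=-\sum_{s\cdot z=s'}q(s,z)\log\det Y_{s,z}=\|a\|^2+\sum_{s\cdot z=s'}q(s,z)\operatorname{tr}\big(Y_{s,z}-I-\log Y_{s,z}\big).\tag{4}$$
Every term on the right is nonnegative, because $y-1-\log y\ge0$ for $y>0$.

Set $\gamma_t=2(G_{t+1}-G_t)$. These numbers are nonnegative and have sum at most $2D$. For each $s'$ we have $\mathbb E_g\Gamma_t(s',g)\le\gamma_t/2$. With probability at least $1/2$, the map $A_g$ is bounded below by $1/R$. So there is a string $g$ with this lower bound for which $\Gamma_t(s',g)\le\gamma_t$. For that $g$, the map $A_g^+=(A_g^*A_g)^{-1}A_g^*$ is a left inverse of $A_g$ with norm at most $R$.

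When $s'=s_0$, (4) gives $\|a\|^2\le\gamma_t$, that is, $A_gx_0x_0^*A_g^*\preceq\gamma_tQ$. Multiplying by $A_g^+$ on the left and its adjoint on the right proves (2).

Now let $s'=s\cdot z$. If $Y_{s,z}$ has an eigenvalue $e^u$ with $u\ge0$, then (4) gives
$$u^2/2\le e^u-1-u\le\gamma_t/q(s,z).$$
Thus $Y_{s,z}\preceq e^\eta I$, which rearranges to
$$A_gA_zP_{t,s}A_z^*A_g^*\preceq e^\eta A_gP_{t+1,s'}A_g^*+(e^\eta-1)\theta I.$$
Multiplying by $A_g^+$ and its adjoint again proves (3). ∎

*Proof of Theorem 3.1.* Average the quantity $\gamma_\tau+\frac1m\sum_{i=1}^m\gamma_{\tau+i}$ over $\tau\in\{0,\dots,n-m-1\}$. The average is at most $4D/(n-m)\le8D/n$. Fix a $\tau$ at which the quantity is at most $8D/n$.

Let $w=z_1\cdots z_j$ with $j\le m$. Put $\eta_i=\sqrt{2\gamma_{\tau+i}/p}$ and $E_i=\eta_1+\cdots+\eta_i$, with $E_0=0$. By Cauchy–Schwarz,
$$E_j\le\Big(m\cdot\frac2p\cdot\frac{8Dm}{n}\Big)^{1/2}=4m\sqrt{\frac D{np}}.$$
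Apply (3) to token $z_i$ at time $\tau+i$, for $i=1,\dots,j$. This uses only the transitions of $w$, and gives
$$A_wP_{\tau+1,s_0}A_w^*\preceq e^{E_j}P_{\tau+j+1,s}+\theta R^2\sum_{i=1}^j(e^{E_i}-e^{E_{i-1}})\,A_{z_{i+1}\cdots z_j}A_{z_{i+1}\cdots z_j}^*.$$
The last sum is at most $(e^{E_j}-1)K_m^2I$. Also $P_{\tau+j+1,s}\preceq P_{n,s}$ and $A_wA_w^*\preceq K_m^2I$. Combining these bounds with (2) at time $\tau$ yields
$$x_wx_w^*\preceq\frac{8D}{n}\,e^{E_j}\big(P_{n,s}+\theta R^2K_m^2I\big).$$
Substituting $P_{n,s}=n\rho_{n,s}/q(s)$ and $\theta=n\lambda$ proves the inequality. The stated bound on the prefactor follows from $8e<22$. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 with $x_0=v$ and $\lambda=\varepsilon^2/K^4$. Since $\rho_n\preceq K^2I$, we have $D_n(\lambda)\le D$. Testing the inequality against $u$ gives
$$\langle u,A_wv\rangle^2\le22D(\varepsilon^2/q_*+\varepsilon^2)\le49D\varepsilon^2/q_*.\qquad∎$$

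### A.2 The Power-Law Threshold

We use a standard variance bound. If $\xi_1,\dots,\xi_N$ are independent copies of a random vector $\xi$ with $\|\xi\|\le K$, then
$$\mathbb E\Big\|\frac1N\sum_i\xi_i\xi_i^*-\mathbb E[\xi\xi^*]\Big\|_{\mathrm{HS}}^2\le\frac{\mathbb E\|\xi\|^4}{N}\le\frac{K^4}N.\tag{5}$$

*Proof of Theorem 3.3(a).* Set $\lambda=C^2r^{-2\alpha}$ and $c_\alpha=\int_0^\infty\log(1+t^{-2\alpha})\,dt$, which is finite because $\alpha>1/2$. For every $n$,
$$D_n(\lambda)\le\sum_{i\ge1}\log\big(1+(r/i)^{2\alpha}\big)\le c_\alpha r.$$
With $n=\lceil16c_\alpha m^2r/p\rceil$, Theorem 3.1 gives, for all $|w|\le m$,
$$x_wx_w^*\preceq\frac{22c_\alpha r}{q_*}\big(\rho_n+\lambda C^4n^{2\beta}I\big).$$

Let $\widehat\rho$ be the sample covariance. By (5) and Markov's inequality, $\|\widehat\rho-\rho_n\|\le\lambda$ with probability at least $1-C^4/(N\lambda^2)\ge0.9$. On this event, Weyl's inequality bounds the $(r+1)$-st eigenvalue of $\widehat\rho$ by $2\lambda$. Every unit vector $u\perp V_r$ therefore satisfies $\langle u,\rho_nu\rangle\le3\lambda$. It follows that
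$$\operatorname{dist}(x_w,V_r)^2\le\frac{22c_\alpha r}{q_*}\,\lambda\,(3+C^4n^{2\beta}).$$
Substituting $n$ and $\lambda$ gives the claim. ∎

*Proof of Corollary 3.4.* Since $q_*\ge p$, a polynomial value of $r$ makes the distance in Theorem 3.3(a) at most $\delta/C^2$. The space $V_r$ lies in the span of the sampled states. So there are coefficients for which $e=x_w-\sum_ic_ix_{h_i}$ has norm at most $\delta/C^2$.

At each generation step, the difference between the true logits and LINGEN's logits has the form $B_{z'}A_fe$. Its entries are at most $\delta$ in absolute value. For a distribution $P$ and a vector $\Delta$ with $\|\Delta\|_\infty\le\delta$, the KL divergence from $P$ to the distribution proportional to $Pe^\Delta$ is
$$\log\mathbb E_Pe^\Delta-\mathbb E_P\Delta\le\delta^2/2,$$
by Hoeffding's lemma. The same bound holds with the two distributions exchanged. The chain rule completes the proof. ∎

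*Proof of Theorem 3.3(b).* Take an orthonormal basis consisting of $b_0,\dots,b_{m-1}$ and $e_{j,t}$ for $0\le j\le m$ and $t\ge1$. Write $b_m=e_{m,1}$ and $x_0=b_0$. Define
$$A_1b_j=b_{j+1},\quad A_0b_j=e_{j,1}\quad(j<m),\qquad A_ze_{j,t}=\Big(\frac t{t+1}\Big)^\beta e_{j,t+1}\quad(z\in\{0,1\}).$$
Set $B_zx=\langle x,e_{m,1}\rangle(1,-1)$, and let the logits after the empty string be zero. The string $w=1^m$ is the only one whose state has a component along $e_{m,1}$, and $x_w=e_{m,1}$. This proves the claims about $w$.

Each $A_z$ sends distinct basis vectors to multiples of distinct basis vectors. Along a string of length $\ell$, the product of the multipliers lies in $[(1+\ell)^{-\beta},1]$. Thus $K_n\le1$ and $R_n\le n^\beta$.

Put $\alpha=1/2+\beta$. The covariance $\rho_n$ is diagonal, and its entry at $b_j$ is at most $2^{-j}$. The state $t^{-\beta}e_{j,t}$ occurs at a single length, with probability at most $2^{-j}$ at that length. The entry at $e_{j,t}$ is therefore zero for $t>n$, and otherwise at most
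$$2^{-j}t^{-2\beta}/n\le2^{-j}t^{-2\alpha}.$$
For $y>0$, the number of eigenvalues that are at least $y$ is consequently at most
$$2\sum_{j\ge0}(2^{-j}/y)^{1/(2\alpha)}=C'y^{-1/(2\alpha)},$$
where $C'$ depends only on $\beta$. Hence $\sigma_{n,i}\le(C'/i)^\alpha$ for all $m,n,i$. ∎

### A.3 Extraction from Nonsense

Let $O(h)=(L_M[y\mid h\circ z])_{z,y}$. Then $O(h)=Bx_h$, where $B$ stacks the maps $B_z$. Let $\widehat O(h)$ be the corresponding vector of oracle answers, clipped to $[-K^2,K^2]$. It costs $|\Sigma|$ queries. The true entries lie in this interval for $|h|\le2n$, so clipping does not increase the error. Set
$$\Lambda=660D/q_*,\qquad\kappa=K^4\sqrt\lambda,\qquad N=\lceil60K^4/(p\lambda)^2\rceil.$$
All samples below are multisets.

> **Algorithm 1: Extraction from Nonsense**
>
> *Queries.*
> 1. Draw $H$, consisting of $N$ independent strings from $\nu_n$. Let $H_s=\{h\in H:s_0\cdot h=s\}$.
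> 2. For each $s\in S$, independently draw $F_s$, consisting of $N$ independent strings from $\nu_n^s$.
> 3. Query $\widehat O$ on four families: $h\in H$; $f\in F_{s_0}$; $h\circ f$ with $h\in H_s$, $f\in F_s$; and $h\circ a\circ f$ with $h\in H_s$, $a\in\Sigma$, $f\in F_{s\cdot a}$.
>
> *Evaluation on $w=z_1\cdots z_t$, where $t\le m$.*
>
> 4. Put $s_j=s_0\cdot z_1\cdots z_j$. The variables are $c^j\in\mathbb R^{H_{s_j}}$ for $0\le j\le t$, subject to $\|c^j\|^2\le N\Lambda$. For $f\in F_{s_j}$, define
> $$\widehat E_0(f)=\widehat O(f)-\frac1N\sum_{h\in H_{s_0}}c^0_h\,\widehat O(h\circ f),$$
> $$\widehat E_j(f)=\frac1N\sum_{h\in H_{s_{j-1}}}c^{j-1}_h\,\widehat O(h\circ z_j\circ f)-\frac1N\sum_{h\in H_{s_j}}c^j_h\,\widehat O(h\circ f)\quad(j\ge1).$$
> 5. Minimize, to additive accuracy $\kappa$, the maximum over $j$ and coordinates $i$ of $\big(\frac1N\sum_{f\in F_{s_j}}\widehat E_j(f)_i^2\big)^{1/2}$.
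> 6. Output $\frac1N\sum_{h\in H_{s_t}}c^t_h\,\widehat O(h)$.

Step 5 is a second-order cone program of polynomial size over a product of balls. This gives the stated running time.

*Proof of Theorem 3.5.* Write $\nu=\nu_{2n+1}$ and $\rho=\rho_{2n+1}$.

**Step 1: The queries resemble nonsense.** Draw $h\sim\nu_n$, and draw $f$ from $\nu_n^s$, where $s$ is the source state just before $f$. Fix a string $g$ with $|g|\le2n$. It has at most $n$ decompositions as $h\circ f$, each of probability $\pi(g)/n^2$. Since $\pi(g)=(2n+1)\nu(g)$, we obtain
$$\Pr[h=g]\le3\nu(g),\qquad\Pr[h\circ f=g]\le3\nu(g),\qquad\sum_a\Pr[h\circ a\circ f=g]\le\frac3p\,\nu(g).\tag{6}$$
The third bound uses $\pi(a\mid s)\ge p$. If we append a final token $z$ and sum over $z$, the same calculation gives these bounds with one more factor $1/p$. This proves the density claim.

**Step 2: Three good events.**

*Small oracle error.* Let $\xi^2$ be the sum of $\|\widehat O-O\|_\infty^2$ over the four query families. Give weight $1/N$ to each term in the first two families and weight $1/N^2$ to each term in the last two. Step 1 gives $\mathbb E\xi^2\le12\varepsilon^2/p^2$. With probability at least $29/30$,
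$$\xi\le19\varepsilon/p.\tag{7}$$

*Accurate covariances.* Put $\widehat\rho_s=\frac1N\sum_{h\in H_s}x_hx_h^*$. For a row $u$ of $B$, put $\tau_{s,u}=\mathbb E_{f\sim\nu_n^s}[A_f^*uu^*A_f]$, and let $\widehat\tau_{s,u}$ be its empirical version on $F_s$. There are $|S||\Sigma|^2\le p^{-2}$ pairs $(s,u)$. By (5), the expected squared Hilbert–Schmidt errors of all the $\widehat\rho_s$ and $\widehat\tau_{s,u}$ sum to at most $2K^4/(p^2N)$. With probability at least $29/30$,
$$\|\widehat\rho_s-\rho_{n,s}\|\le\lambda\quad\text{and}\quad\|\widehat\tau_{s,u}-\tau_{s,u}\|\le\lambda\qquad\text{for all }s,u.\tag{8}$$

*Small effective dimension.* Define
$$Z=\rho_n+\frac1N\sum_s\sum_{h\in H_s}\Big(\mathbb E_{f\sim\nu_n^s}[x_{h\circ f}x_{h\circ f}^*]+\sum_a\mathbb E_{f\sim\nu_n^{s\cdot a}}[x_{h\circ a\circ f}x_{h\circ a\circ f}^*]\Big).$$
By (6), $\mathbb EZ\preceq9\rho/p$. Concavity gives $\mathbb E\log\det(I+pZ/(9\lambda))\le D$. With probability at least $29/30$,
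$$\log\det\big(I+pZ/(9\lambda)\big)\le30D.\tag{9}$$

All three events hold with probability at least $0.9$. They do not depend on the prompt, and we assume them from now on.

**Step 3: The program has a good solution.** For feasible coefficients, define
$$y_j=\frac1N\sum_{h\in H_{s_j}}c_h^jx_h,\qquad v_0=x_0-y_0,\qquad v_j=A_{z_j}y_{j-1}-y_j\quad(j\ge1).$$
Cauchy–Schwarz gives
$$y_jy_j^*\preceq\Lambda\widehat\rho_{s_j},\qquad\|y_j\|\le K\sqrt\Lambda,\qquad\|v_j\|\le2K^2\sqrt\Lambda.\tag{10}$$
Introduce the seminorm $|v|_s=\max_u\langle v,\widehat\tau_{s,u}v\rangle^{1/2}$, where $u$ ranges over the rows of $B$. It satisfies $|v|_s\le K\|v\|$.

With exact answers, $\widehat E_j(f)$ would equal $BA_fv_j$, and the objective would equal $\max_j|v_j|_{s_j}$. By Cauchy–Schwarz, the oracle errors in each of the two terms of $\widehat E_j$ contribute at most $\sqrt\Lambda\,\xi$ in root mean square over $f$. Thus, at every feasible point, the objective differs from $\max_j|v_j|_{s_j}$ by at most $2\sqrt\Lambda\,\xi$.

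Since $\rho_n\preceq3\rho$, we have $D_n(3\lambda)\le D$. Theorem 3.1 and (8) show that the state $x$ of the prefix $z_1\cdots z_j$ satisfies
$$xx^*\preceq\Lambda(\widehat\rho_{s_j}+4\lambda K^4I).$$
Write the operator in parentheses as $TT^*$, where
$$T(\zeta,\zeta')=N^{-1/2}\sum_{h\in H_{s_j}}\zeta_hx_h+2K^2\sqrt\lambda\,\zeta'.$$
The vector $T^*(TT^*)^{-1}x$ is a preimage of $x$ with squared norm at most $\Lambda$. So there are feasible coefficients $c^j=\sqrt N\zeta$ with $x=y_j+e_j$ and $\|e_j\|\le2K^2\sqrt{\lambda\Lambda}$.

For these coefficients, $v_0=e_0$ and $v_j=e_j-A_{z_j}e_{j-1}$. Hence $|v_j|_{s_j}\le4\kappa\sqrt\Lambda$. It follows that the solution found in Step 5 of the algorithm satisfies
$$\max_j|v_j|_{s_j}\le\sqrt\Lambda\,(5\kappa+4\xi).\tag{11}$$

**Step 4: The residuals are small on every short future.** Consider a residual $v_j$ of that solution. By (10),
$$v_0v_0^*\preceq2\Lambda(x_0x_0^*+\widehat\rho_{s_0}),\qquad v_jv_j^*\preceq2\Lambda(A_{z_j}\widehat\rho_{s_{j-1}}A_{z_j}^*+\widehat\rho_{s_j})\quad(j\ge1).$$
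Therefore
$$\mathbb E_{f\sim\nu_n^{s_j}}[A_fv_jv_j^*A_f^*]\preceq2\Lambda Z.$$
Apply Theorem 3.1 with initial vector $v_j$, start state $s_j$ and regularizer $\lambda'=18\Lambda\lambda/p$. By (9), the effective dimension is at most $30D$. Moreover, $n\ge16m^2(30D)/p$. So, for every $|g|\le m$ and every row $u$ of $B$,
$$\begin{aligned}\langle u,A_gv_j\rangle^2&\le\Lambda\big(\langle v_j,\tau_{s_j,u}v_j\rangle+\lambda'K^4\big)\\&\le\Lambda\big(|v_j|_{s_j}^2+\lambda\|v_j\|^2+\lambda'K^4\big)\\&\le\Lambda\big(|v_j|_{s_j}^2+22\Lambda\kappa^2/p\big).\end{aligned}$$
The second line uses (8), and the third uses (10). Together with (11), this gives
$$\|BA_gv_j\|_\infty\le\Lambda(10\kappa/p+4\xi).$$

**Step 5: Telescoping.** The definitions of the residuals give
$$x_w-y_t=\sum_{j=0}^tA_{z_{j+1}\cdots z_t}v_j.$$
The algorithm's output differs from $By_t$ by at most $\sqrt\Lambda\,\xi$. By Step 4 and (7), its distance from $O(w)=Bx_w$ in $\ell_\infty$ is at most
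$$(m+1)\Lambda(10\kappa/p+5\xi)\le95(m+1)\Lambda(\kappa+\varepsilon)/p.$$
This is the claimed bound. ∎

### A.4 Lower Bounds on Length and Memory

*Proof of Theorem 3.6.* Fix two tokens $\mathtt a,\mathtt b$ and let $w=\mathtt a^m$. Let $c(g)$ be the number of occurrences of $\mathtt a$ in $g$ minus the number of occurrences of $\mathtt b$. Define
$$\psi(t)=\cos^J\!\Big(\frac{\pi(t-m)}{2m}\Big)=\sin^J\!\Big(\frac{\pi t}{2m}\Big),\qquad T=\frac{m^2}{128Jp}\ge2m.$$

For a random string $g$ of length at most $T$, the count $c(g)$ is a sum of independent centered terms bounded by $1$, with total variance at most $m^2/(64J)$. Bernstein's inequality gives
$$\Pr\big[|c(g)|\ge m/4\big]\le2\exp\Big(-\frac{m^2/16}{m^2/(32J)+m/6}\Big)\le2e^{-J}.$$
Outside this event, $\psi(c(g))^2\le(\pi/8)^{2J}\le e^{-J}$. Thus
$$\mathbb E\,\psi(c(g))^2\le3e^{-J}\qquad\text{at every length at most }T.\tag{12}$$

We will represent trigonometric polynomials by rotations. Consider a convex combination $\sum_{i=1}^k\mu_i\cos(\omega_i(t-m))$. It equals $\langle U^mv,U^tv\rangle$ for all integers $t$, where $U$ is the direct sum of the planar rotations by $\omega_i$ and $v$ is the unit vector with blocks $(\sqrt{\mu_i},0)$. Products of such combinations are again such combinations. In particular, $\psi$ has at most $J+1$ frequencies, so it is represented by an orthogonal matrix $V$ of dimension at most $4J$. Put $V_{\mathtt a}=V$, $V_{\mathtt b}=V^{-1}$, and $V_z=I$ for all other tokens. These matrices compute $\psi(c(g))$.

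(a) Let $k=\lceil4n/T\rceil$ and
$$\chi(t)=\Big(\frac1k\sum_{i=0}^{k-1}\cos\frac{\pi i(t-m)}n\Big)^J.$$
Then $\chi(m)=1$ and $|\chi|\le1$. For $T<t<n$ we have $T/2<t-m<n$, and summing the geometric series gives
$$|\chi(t)|^{1/J}\le\frac1{k\sin(\pi(t-m)/(2n))}\le\frac{n}{k(t-m)}\le\frac12.$$
The function $\chi$ has at most $Jk$ frequencies, so it is represented by an orthogonal matrix $U$ of dimension at most $2Jk$. The matrices $A_z=U\otimes V_z$ compute $F(g)=\chi(|g|)\psi(c(g))$. Their dimension is at most
$$8J^2k\le8J^2+4096J^3np/m^2.$$
We have $F(w)=1$. For lengths at most $T$, the required bound follows from (12). For lengths between $T$ and $n$, it follows from $F^2\le4^{-J}$.

(b) Let $\delta=J/T=128J^2p/m^2$ and $A_z=(1-\delta)V_z$, so that $F(g)=(1-\delta)^{|g|}\psi(c(g))$. Since $m\ge128J^2$, we have $F(w)\ge1-\delta m\ge1-p\ge1/2$. Lengths at most $T$ are covered by (12). At greater lengths, $F^2\le e^{-2\delta T}=e^{-2J}$. ∎
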